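\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\apx}{approx}
\newcommand{\wmin}{w_{\min}}

\begin{document}

\title{Robust Coreset Construction:\\ A Proof by Adding One Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coreset is a small weighted set that stands in for a dataset during
training, and it is most useful when one coreset serves many learning
problems. Lu, Li, He, Wang, Narayanan, and Chan proved that the optimal
$k$-clustering centers are such a coreset, for all Lipschitz per-point
costs that are at least one, provided that doubling the number of centers
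barely lowers the clustering cost. Their proof goes through four lemmas
and two auxiliary clustering problems in each cluster. We give a direct
proof of a few lines, which compares the optimal centers with the same
centers plus one data point. It proves the full theorem, and shows that
$2k$ can be replaced by $k+1$ in the hypothesis. For $k$-means, an
explicit example shows that the resulting error bound has the best
possible constant and can be smaller than the original bound by a factor
of $\sqrt{k}$.
\end{abstract}

\section{Introduction}

When data are generated far from the server that learns from them, sending
a summary is cheaper than sending the data. A \emph{coreset} is a summary
on which every candidate model has nearly the same cost as on the full
dataset. Most coresets are built for one cost function, so a server that
trains several kinds of models may need several summaries.

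Lu et al.~\cite{Lu20JSAC} showed that a single summary can be enough. Let
$\opt(P,k)$ be the optimal $k$-clustering cost of a dataset $P$, with
distances raised to the power $z$, and let $\wmin$ be the smallest weight
in $P$. Their main theorem \cite[Theorem~III.1]{Lu20JSAC} says that if
\begin{equation}\label{eq:original}
\opt(P,k)-\opt(P,2k)\le \wmin(\epsilon/\rho)^z,
\end{equation}
then the optimal centers, weighted by their clusters, form an
$\epsilon$-coreset for every $\rho$-Lipschitz per-point cost that is at
least one. This holds whether the per-point costs are summed or maximized.
The purpose of this paper is to give a simpler proof.

\subsection{Related Work}

Three lines of work bear on the proof. We describe them to assign credit;
our arguments do not rely on any of their results.

The first builds coresets by clustering until more centers stop
helping~\cite{Feldman13SODA,Barger16SDM}. Barger and
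Feldman~\cite{Barger16SDM} analyze this rule one cluster at a time, and
the proof in~\cite{Lu20JSAC} follows the same plan. It splits every
optimal cluster $P_i$ optimally in two and deduces from
\eqref{eq:original} that each gap $\opt(P_i,1)-\opt(P_i,2)$ is small. It
then bounds the radius of $P_i$ by trying a data point as a second center
and dividing $P_i$ between the two centers. Two further lemmas treat the
sum and the maximum. This is the only earlier proof of the theorem that we
know; the follow-up work~\cite{Lu20Networking} quotes the result.

The second is the theory of optimal quantization. Graf, Luschgy, and
Pag\`es add one point to an optimal set of centers to prove their
\emph{first micro-macro inequality}
\cite[proof of Theorem~2]{Graf08ESAIM},
\cite[Proposition~2.1]{Graf12AOP}. It bounds the distance from that point
to the centers in terms of the mass of a ball around it and the gain from
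a $(k+1)$-st center. Applied to a finite dataset, their inequality would
give the theorem with $2\epsilon$ in place of $\epsilon$. Our first step
is their argument with the ball replaced by a single data point, which
removes both the geometric estimate and the factor of two.

The third turns closeness of points into closeness of Lipschitz costs.
This step is standard. It underlies the Wasserstein coresets
of~\cite{Claici18}, and the form we need appears in both~\cite{Lu20JSAC}
and~\cite{Lu20Networking}.

\subsection{Summary of Contributions}

Trying a data point as an extra center is thus a known idea. Our
observation is that applying it to the whole dataset makes the
cluster-by-cluster analysis unnecessary. Specifically:
\begin{enumerate}
\item We prove the main theorem of~\cite{Lu20JSAC} directly from the
definitions, with any $m>k$ in place of $2k$ (Theorem~\ref{thm:opt}).
\item We shorten the proof of its counterpart for suboptimal clustering in
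the same way (Theorem~\ref{thm:sub}).
\item We show that, for $k$-means, the bound obtained with $m=k+1$ has the
best possible constant.
\end{enumerate}

\textbf{Roadmap.} Section~\ref{sec:background} gives the definitions,
Section~\ref{sec:robust} the proofs, and Section~\ref{sec:evaluation} the
example. Section~\ref{sec:conclusion} is a short summary.

\section{Background}\label{sec:background}

\subsection{Coreset and Machine Learning}

A dataset is a finite nonempty set $P\subseteq\mathbb{R}^d$ with weights
$w_p>0$, and $\wmin:=\min_{p\in P}w_p$. We write $\dist$ for the Euclidean
distance. A learning problem has a set $\mathcal{X}$ of models and a
per-point cost $\cost(p,x)$ for each $x\in\mathcal{X}$. The overall cost
$\cost(P,x)$ is either the \emph{sum cost} $\sum_{p\in P}w_p\cost(p,x)$ or
the \emph{maximum cost} $\max_{p\in P}\cost(p,x)$. The same formulas apply
to any other weighted set.

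\begin{definition}[\cite{Feldman11STOC,Lu20JSAC}]
A weighted set $S$ is an \emph{$\epsilon$-coreset} for $P$ if every
$x\in\mathcal{X}$ satisfies
\begin{equation}\label{eq:coreset}
(1-\epsilon)\cost(P,x)\le\cost(S,x)\le(1+\epsilon)\cost(P,x).
\end{equation}
\end{definition}

Fix $\rho>0$ and $\epsilon\ge0$. As in~\cite{Lu20JSAC}, we consider
per-point costs such that, for all models $x$ and all points $p,q$,
\begin{enumerate}
\item[(i)] $\cost(p,x)\ge1$;
\item[(ii)] $|\cost(p,x)-\cost(q,x)|\le\rho\dist(p,q)$.
\end{enumerate}

\subsection{The $k$-clustering Problem}

Fix $z>0$. The clustering cost of a finite nonempty set of centers
$Q\subseteq\mathbb{R}^d$ is
\begin{equation}\label{eq:clustering}
c(P,Q):=\sum_{p\in P}w_p\min_{q\in Q}\dist(p,q)^z,
\end{equation}
and $\opt(P,k)$ is its minimum over $|Q|\le k$. The cases $z=1$ and $z=2$
are $k$-median and $k$-means.

Given $Q$, let $\pi(p)$ be a center nearest to $p$, with ties resolved in
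any way. The nonempty sets $\pi^{-1}(q)$ are the \emph{clusters}. The
\emph{summary given by $Q$} is $S:=\pi(P)$, where each center carries the
total weight of its cluster. Its sum cost and maximum cost are therefore
\begin{equation}\label{eq:summary}
\sum_{p\in P}w_p\cost(\pi(p),x)
\quad\text{and}\quad
\max_{p\in P}\cost(\pi(p),x).
\end{equation}

\section{Robust Coreset Construction}\label{sec:robust}

\subsection{Coreset by Optimal $k$-clustering}

\emph{Sketch of analysis:} Making a data point a center saves at least
what that point was paying. If extra centers save little, then every point
is close to its center, and moving it there barely changes a Lipschitz
cost.

\emph{Complete analysis:} The case $m=2k$ of the following statement is
\cite[Theorem~III.1]{Lu20JSAC}.

\begin{theorem}\label{thm:opt}
Let $m>k\ge1$ be integers such that
\[
\opt(P,k)-\opt(P,m)\le\wmin(\epsilon/\rho)^z.
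\]
Then the summary given by any optimal $k$-clustering of $P$ is an
$\epsilon$-coreset for $P$, under both the sum cost and the maximum cost,
for every per-point cost satisfying (i) and (ii).
\end{theorem}

\begin{proof}
Let $Q$ be the optimal set of centers, and let $p\in P$. Adding $p$ to $Q$
makes the term of $p$ in \eqref{eq:clustering} zero and increases no other
term. Since $|Q\cup\{p\}|\le m$,
\begin{equation}\label{eq:add}
\opt(P,m)\le\opt(P,k)-w_p\dist(p,\pi(p))^z.
\end{equation}
The hypothesis and $w_p\ge\wmin$ now give
$\dist(p,\pi(p))\le\epsilon/\rho$.

Hence, by (ii) and then (i), every $x\in\mathcal{X}$ satisfies
\[
|\cost(\pi(p),x)-\cost(p,x)|\le\epsilon\le\epsilon\cost(p,x).
\]
So each $\cost(\pi(p),x)$ in \eqref{eq:summary} lies between
$(1-\epsilon)\cost(p,x)$ and $(1+\epsilon)\cost(p,x)$. Taking the weighted
sum or the maximum over $p\in P$ gives \eqref{eq:coreset}.
\end{proof}

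The hypothesis is weakest at $m=k+1$, which yields the following bound for
a coreset of prescribed size.

\begin{corollary}\label{cor:size}
For every $k\ge1$, the conclusion of Theorem~\ref{thm:opt} holds with
\begin{equation}\label{eq:epsilon}
\epsilon=\rho\left(\frac{\opt(P,k)-\opt(P,k+1)}{\wmin}\right)^{1/z}.
\end{equation}
\end{corollary}

\begin{proof}
For this $\epsilon$ and $m=k+1$, the hypothesis holds with equality.
\end{proof}

\emph{Remark:} The simplification lies in \eqref{eq:add}, which replaces
Lemmas~III.1 and~III.2 of~\cite{Lu20JSAC}. We do not solve a clustering
problem inside any cluster, combine local solutions into a
$2k$-clustering, or determine which points move to the new center. The
second paragraph of the proof is the argument of~\cite{Lu20JSAC}, with its
Lemmas~III.3 and~III.4 merged by indexing over points as in
\eqref{eq:summary}. No Euclidean geometry is used, so the proof also works
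in any metric space, and when the centers must be data points.

In~\cite{Lu20JSAC}, a cluster $P_i$ is represented by an optimal
$1$-clustering center $\mu(P_i)$, which need not be unique when $z\le1$.
Theorem~\ref{thm:opt} covers every such choice. Indeed, serving each $P_i$
from $\mu(P_i)$ costs at most $\opt(P,k)$ in total. These centers are
therefore optimal too, and each point is served by a nearest one, since
otherwise reassigning it would bring the cost below $\opt(P,k)$.

\subsection{Coreset by Suboptimal $k$-clustering}

The proof of the main theorem is complete. We now apply the same step to
\cite[Theorem~III.2]{Lu20JSAC}, which concerns an algorithm that returns
clusters $\widetilde P_1,\ldots,\widetilde P_k$ at cost $\apx(P,k)$. That
theorem makes three assumptions.

\textbf{Assumption 1 (local optimality):} The center returned for
$\widetilde P_i$ is $\mu_i:=\mu(\widetilde P_i)$.

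\textbf{Assumption 2 (self-consistency):} We have
$\apx(P,2k)\le\sum_{i=1}^k\apx(\widetilde P_i,2)$.

\textbf{Assumption 3 (greedy dominance):} Every dataset $A$ satisfies
$\apx(A,2)\le c(A,\{\mu(A),p^*\})$, where $p^*$ maximizes
$w_p\dist(p,\mu(A))^z$ over $p\in A$.

\begin{theorem}[\cite{Lu20JSAC}]\label{thm:sub}
Suppose that Assumptions~1--3 hold and that
\[
\apx(P,k)-\apx(P,2k)\le\wmin(\epsilon/\rho)^z.
\]
Then the summary given by the algorithm's $k$ centers satisfies the
conclusion of Theorem~\ref{thm:opt}.
\end{theorem}

\begin{proof}
Let $p_i^*$ be the point of Assumption~3 for $\widetilde P_i$, and let
$a_i:=w_{p_i^*}\dist(p_i^*,\mu_i)^z$. Adding $p_i^*$ as a center saves at
least $a_i$. Assumptions~2 and~3, followed by Assumption~1, give
\begin{align*}
\apx(P,2k)&\le\sum_{i=1}^k c(\widetilde P_i,\{\mu_i,p_i^*\})\\
&\le\apx(P,k)-\sum_{i=1}^k a_i.
\end{align*}
Thus every $p\in\widetilde P_i$ has
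$w_p\dist(p,\mu_i)^z\le a_i\le\wmin(\epsilon/\rho)^z$, and so
$\dist(p,\mu_i)\le\epsilon/\rho$. The second paragraph of the proof of
Theorem~\ref{thm:opt} applies with $\pi(p)=\mu_i$.
\end{proof}

\section{Evaluation of the Error Bound}\label{sec:evaluation}

We compare \eqref{eq:epsilon} with the bound obtained from
\eqref{eq:original}, on an instance where the true error can be computed
exactly.

\textbf{Dataset:} Let $z=2$ and $n=ks$ for an integer $s\ge2$. Let $P$ be
the standard basis of $\mathbb{R}^n$, with unit weights. The mean of $t$
basis vectors is at squared distance $1-1/t$ from each of them and $1+1/t$
from every other basis vector. The mean is the best single center, so a
cluster of size $t$ has optimal cost $t-1$. Every partition into $j$
nonempty clusters thus has optimal cost $n-j$, and
\[
\opt(P,j)=n-j\qquad(1\le j\le n).
\]
In particular, the means of $k$ disjoint blocks of size $s$ are optimal
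centers, and the blocks are their clusters. Let $S$ be the summary they
give.

\textbf{Cost function:} For every model $x$, let
\[
\cost(y,x):=1+\rho\min_{p\in P}\dist(y,p).
\]
This satisfies (i) and (ii). It equals $1$ on $P$ and
$1+\rho\sqrt{1-1/s}$ on $S$.

\textbf{Results:} Under both the sum cost and the maximum cost, the
relative error of $S$ is exactly $\rho\sqrt{1-1/s}$.
Corollary~\ref{cor:size} gives $\epsilon=\rho$, whereas
\eqref{eq:original} requires $\epsilon\ge\rho\sqrt{k}$. Letting
$s\to\infty$ shows that, for $z=2$ and any $k$, the right-hand side of
\eqref{eq:epsilon} cannot be multiplied by a dimension-free constant
smaller than one. This comparison concerns bounds stated in terms of
optimal clustering costs. Once the centers are known, one can use
$\epsilon=\rho\max_{p\in P}\dist(p,\pi(p))$ directly, as noted
in~\cite{Lu20JSAC}.

\section{Conclusion}\label{sec:conclusion}

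The coreset guarantee of Lu et al.\ follows from one fact: in an optimal
clustering, no point pays more than an additional center would save. Using
this fact on the whole dataset removes the auxiliary clustering problems
from the proof and replaces $2k$ by $k+1$ in the statement.

\begin{thebibliography}{8}

\bibitem{Lu20JSAC}
H.~Lu, M.-J. Li, T.~He, S.~Wang, V.~Narayanan, and K.~S. Chan, ``Robust
coreset construction for distributed machine learning,'' \emph{IEEE Journal
on Selected Areas in Communications}, 2020, arXiv:1904.05961.

\bibitem{Feldman13SODA}
D.~Feldman, M.~Schmidt, and C.~Sohler, ``Turning big data into tiny data:
Constant-size coresets for $k$-means, PCA, and projective clustering,'' in
\emph{SODA}, 2013.

\bibitem{Barger16SDM}
A.~Barger and D.~Feldman, ``$k$-means for streaming and distributed big
sparse data,'' in \emph{SDM}, 2016, arXiv:1511.08990.

\bibitem{Lu20Networking}
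H.~Lu, C.~Liu, S.~Wang, T.~He, V.~Narayanan, K.~S. Chan, and S.~Pasteris,
``Joint coreset construction and quantization for distributed machine
learning,'' in \emph{IFIP Networking}, 2020, arXiv:2204.06652.

\bibitem{Graf08ESAIM}
S.~Graf, H.~Luschgy, and G.~Pag\`es, ``Distortion mismatch in the
quantization of probability measures,'' \emph{ESAIM: Probability and
Statistics}, vol.~12, 2008, arXiv:math/0602381.

\bibitem{Graf12AOP}
S.~Graf, H.~Luschgy, and G.~Pag\`es, ``The local quantization behavior of
absolutely continuous probabilities,'' \emph{The Annals of Probability},
vol.~40, no.~4, pp. 1795--1828, 2012.

\bibitem{Claici18}
S.~Claici, A.~Genevay, and J.~Solomon, ``Wasserstein measure coresets,''
arXiv:1805.07412, 2018.

\bibitem{Feldman11STOC}
D.~Feldman and M.~Langberg, ``A unified framework for approximating and
clustering data,'' in \emph{STOC}, 2011.

\end{thebibliography}

\end{document}
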